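# Exponential stabilization by quantum feedback switching for any bounded dwell times when the Lyapunov observable is monitored

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigoletto and Ticozzi proved that a subspace of a monitored quantum system can be stabilized by selecting, at sufficiently close decision times, the generator along which a linear Lyapunov function decreases fastest. We show that in their setting, where the Lyapunov observable is the measured one, the decision times need not be close. The same law converges exponentially, in mean and almost surely, for every sequence with bounded dwell times and every positive detection efficiency. It still converges when the dwell times grow like a small multiple of the logarithm of time. A four-level example shows that, in general, no law tolerates a faster order of growth. After adding one threshold to the law, it suffices that a single generator leaves the target invariant and that descent is available on the measurement eigenspaces other than the target.

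## I. INTRODUCTION

Switching among a few engineered dissipative dynamics is a simple way to prepare quantum states and subspaces [2]. If the system is continuously monitored, the choice can be based on the filtered state (see [11] for a review of measurement-based feedback). Grigoletto and Ticozzi [1] proposed to select the generator that gives the steepest descent of $V(\rho)=\operatorname{tr}(K\rho)$, while measuring $K$ itself. When all generators leave the target invariant and a convex combination of them is stabilizing, their main theorem provides *some* sequence of decision times for which the state converges. Without invariance, they obtain practical stability in mean.

Liang, Grigoletto and Ticozzi [3] made the convergence exponential for dwell times below an explicit bound, and treated non-invariant generators by modulating their intensity. Liang and Guo [4] need only one invariant generator, but switch at the exit times of the state from hysteresis regions, so their dwell times cannot be prescribed. Hysteresis is also used in the Hamiltonian schemes [5], [6]. In each of these feedback results, the controller must either decide often or react as soon as a boundary is reached.

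Here we remove this requirement, for the measurement used in [1] and for any observable with the same ordered eigenspaces. The contributions are the following.

- Under the hypotheses of [1], the unmodified law is exponentially stabilizing for *every* sequence with dwell times at most $T$, however large $T$ is. The rate in mean is at least $e^{-M(T+1)}$, with $M$ independent of $T$. Dwell times growing like $\kappa\log t$ still give convergence if $\kappa<1/M$ (Theorem 2).
- Both orders of magnitude are optimal in the worst case, among all switching laws (Theorem 3).
- With a threshold added to the law, the same conclusions need only one invariant generator and descent on the nonzero eigenspaces of $K$. Under the control Lyapunov assumption of [1], this turns practical stability into exponential stability exactly when an invariant generator exists (Corollary 1).

The works [3], [4] allow more general measurement operators than we do. Theorem 3 shows that some restriction on the measurement is needed for our conclusion.

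Section II sets up the problem. Section III states the assumptions, recalls the known results, and proves the new ones, including robustness to the initialization of the filter. Section IV applies them to graph states prepared with imperfect pumps.

## II. PROBLEM DEFINITION

Let $\mathcal H$ be a finite-dimensional Hilbert space and $\mathfrak D(\mathcal H)$ its set of density operators. The target is a proper nonzero subspace $\mathcal H_S$ with projector $P_S$. Put
$$P_R=I-P_S,\qquad p(\rho)=\operatorname{tr}(P_R\rho),\qquad \mathcal I_S=\{\rho:p(\rho)=0\}.$$
In mode $j\in\{1,\dots,m\}$, the state follows the stochastic master equation
$$d\rho_t=\mathcal L_j(\rho_t)\,dt+\sqrt\eta\,\big(C\rho_t+\rho_tC-2\operatorname{tr}(C\rho_t)\rho_t\big)\,dW_t,\tag{1}$$
where
$$\mathcal L_j=-i[H_j,\cdot\,]+\sum_\ell\mathcal D_{L_{j,\ell}}+\mathcal D_C,\qquad \mathcal D_A(\rho)=A\rho A^\dagger-\tfrac12\{A^\dagger A,\rho\}.$$
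Here $\eta\in(0,1]$ is the detection efficiency, and $W$ is a Wiener process for a filtration $(\mathcal F_t)$ satisfying the usual conditions. The output is $dY_t=2\sqrt\eta\operatorname{tr}(C\rho_t)dt+dW_t$.

We fix $K\ge0$ with kernel $\mathcal H_S$ and write $V(X)=\operatorname{tr}(KX)$. Our standing hypothesis on the measurement is that, for the spectral projectors $P_0=P_S,P_1,\dots,P_r$ of $K$,
$$K=\sum_{a=0}^r\lambda_aP_a,\quad C=\sum_{a=0}^rc_aP_a,\qquad 0=\lambda_0<\dots<\lambda_r,\quad 0=c_0<\dots<c_r.\tag{2}$$
The setting of [1] is $C=K$, $\eta=1$. We call $\mathfrak D_a=\{\rho:\operatorname{tr}(P_a\rho)=1\}$ the *level* $a$, and put
$$q_a(\rho)=\operatorname{tr}\big((P_0+\dots+P_a)\rho\big).$$

A *decision sequence* consists of finite stopping times $0=t_0<t_1<\cdots$ with $t_k\to\infty$ almost surely (a.s.). The differences $t_{k+1}-t_k$ are its *dwell times*. The sequence is *non-chattering* if they are bounded below by a constant $\tau>0$. A *decision time* is a stopping time with values in $\{t_k\}$. Statements at a possibly infinite stopping time are understood on the event that it is finite.

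A *switching law* applies on $[t_k,t_{k+1})$ an $\mathcal F_{t_k}$-measurable mode $j(t)$. The solution of (1) is obtained by concatenation; it is continuous and stays in $\mathfrak D(\mathcal H)$ [5], [12]. For a fixed mode $j$, its mean is $e^{t\mathcal L_j}\rho_0$.

As in [1], the target is *globally asymptotically stable* (GAS) a.s. if $\|\rho_t-P_S\rho_tP_S\|_1\to0$ a.s. for every $\rho_0$. It is GAS in mean if the same limit holds for $\mathbb E\rho_t$. Since $\rho-P_S\rho P_S=P_R\rho+P_S\rho P_R$, taking the trace and applying the Cauchy–Schwarz inequality give
$$p(\rho)\le\|\rho-P_S\rho P_S\|_1\le2\sqrt{p(\rho)}.\tag{3}$$
It therefore suffices to study $p_t=p(\rho_t)$.

A mode is *invariant* if $e^{t\mathcal L_j}\mathcal I_S\subseteq\mathcal I_S$ for all $t\geq0$. In that case $e^{t\mathcal L_j^\dagger}(P_R)$ lies between $0$ and $I$ and vanishes on $\mathcal H_S$, so it is at most $P_R$. Differentiating at $t=0$ gives
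$$\mathcal L_j^\dagger(P_R)\le0\qquad\text{for every invariant mode }j.\tag{4}$$

**Switching control problem with prescribed decision times.** *Find one rule for choosing the mode from the current state that makes $\mathcal H_S$ GAS, in mean and a.s., for every decision sequence with bounded dwell times.*

In [1], by contrast, the designer is free to choose the sequence.

## III. CONTROL STRATEGIES

### A. Control assumptions

The first two assumptions are those of [1], stated with $K$ already chosen.

**Assumption 1.** Every mode is invariant, and there are convex weights $\alpha_j$ such that $\sum_j\alpha_jV(\mathcal L_j\rho)<0$ for all $\rho\notin\mathcal I_S$.

**Assumption 2.** For all $\rho\notin\mathcal I_S$, $\min_jV(\mathcal L_j\rho)<0$.

In [1], Assumption 1 asks for a convex combination that makes the target GAS, and $K$ is then supplied by [9]. Assumption 2 there also has a clause on $\mathcal I_S$, which holds whenever some mode is invariant.

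Our assumptions concern only states lying in a level. Fix a nonempty set of modes $J_1$, to be used away from the target.

**Assumption 3.** For all $a\ge1$ and $\rho\in\mathfrak D_a$, $\min_{j\in J_1}V(\mathcal L_j\rho)<0$.

**Assumption 4.** For all $a\ge1$ and $\rho\in\mathfrak D_a$, each $j$ that minimizes $V(\mathcal L_j\rho)$ over $J_1$ satisfies $q_{a-1}(e^{t\mathcal L_j}\rho)>0$ for some $t>0$.

For $\rho\in\mathfrak D_a$ we have $(K-\lambda_aI)\rho=0$. Since $\operatorname{tr}\mathcal L_j\rho=0$, it follows that
$$V(\mathcal L_j\rho)=\sum_\ell\operatorname{tr}\big((K-\lambda_aI)L_{j,\ell}\,\rho\,L_{j,\ell}^\dagger\big).\tag{5}$$
Thus Assumption 3 places no condition on the Hamiltonians.

**Proposition 1.** *Assumption 1 implies Assumption 2, which implies Assumption 3 with $J_1=\{1,\dots,m\}$. For any $J_1$, Assumption 3 implies Assumption 4.*

*Proof.* A minimum is at most a convex combination, and $\mathfrak D_a\cap\mathcal I_S=\emptyset$ for $a\ge1$. This gives the first two implications. Under Assumption 3, a minimizer $j$ at $\rho\in\mathfrak D_a$ has $V(e^{t\mathcal L_j}\rho)<\lambda_a$ for small $t>0$. The last implication then follows from
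$$V(\sigma)\ge\lambda_a\big(1-q_{a-1}(\sigma)\big),\qquad\sigma\in\mathfrak D(\mathcal H).\tag{6}$$
∎

Section IV shows that Assumption 3 is strictly weaker than Assumption 2, and Assumption 4 strictly weaker than Assumption 3.

We shall also require one invariant mode. This cannot be avoided; a related open-loop obstruction appears in [10].

**Proposition 2.** *Suppose that no mode is invariant, and consider any switching law on a deterministic non-chattering sequence. Then $\mathcal I_S$ is not invariant in closed loop. If $\dim\mathcal H_S=1$, the target is not GAS, either in mean or a.s.*

*Proof.* Let $f_j(\rho)=\int_0^\tau p(e^{t\mathcal L_j}\rho)\,dt$. The integrand is nonnegative and analytic, so $f_j(\rho)=0$ forces $e^{t\mathcal L_j}\rho\in\mathcal I_S$ for all $t\ge0$. Every state in $\mathcal I_S$ is at most $P_S$. Hence $f_j(P_S/\dim\mathcal H_S)>0$ for every non-invariant $j$, which proves the first claim.

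If $\dim\mathcal H_S=1$, each $f_j$ is positive on all of $\mathfrak D(\mathcal H)$. By compactness, $\int_{t_k}^{t_k+\tau}\mathbb Ep_t\,dt$ is bounded below by a positive constant independent of $k$. So $\mathbb Ep_t\not\to0$, and bounded convergence also excludes a.s. convergence. ∎

### B. Known strategies: short dwell times

The measurement-based law of [1] is
$$j(t)\in\operatorname*{arg\,min}_{j=1,\dots,m}V(\mathcal L_j\rho_{t_k}),\qquad t\in[t_k,t_{k+1}).\tag{7}$$
Its open-loop version, the *state-based* law [1], [2], uses the mean state in place of $\rho_{t_k}$. It coincides with (7) at $\eta=0$. In our setting, the known results read as follows.

**Theorem 1** ([1], [3]). *Under Assumption 1, there exists a non-chattering sequence for which (7) makes the target GAS in mean and a.s. [1]. Moreover, there is $t_D>0$ such that the convergence is exponential for each constant dwell time in $(0,t_D]$ [3].*

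Both proofs choose the dwell time so short that the conditional mean of $V$ decreases throughout each interval. For long dwell times this monotonicity fails, and our proof does not use Theorem 1.

### C. Measurement-based switching with long dwell times

**Definition 1** (Switching law with a threshold). Let $J_0$ be a nonempty set of invariant modes, $J_1$ a nonempty set of modes, and $\theta\in(0,\lambda_1)$. Set $J(\rho)=J_0$ if $V(\rho)<\theta$, and $J(\rho)=J_1$ otherwise. The law is
$$j(t)\in\operatorname*{arg\,min}_{j\in J(\rho_{t_k})}V(\mathcal L_j\rho_{t_k}),\qquad t\in[t_k,t_{k+1}),$$
with ties broken in any $\mathcal F_{t_k}$-measurable way.

If all modes are invariant, the choice $J_0=J_1=\{1,\dots,m\}$ gives exactly (7).

**Theorem 2.** *Consider (1)–(2), with $\eta>0$, under the law of Definition 1. Suppose that either*

- *Assumption 3 holds, or*
- *Assumption 4 holds and all dwell times are at least some $\tau>0$.*

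*Then there are constants $\Gamma,M>0$ for which the following statements hold for every $T>0$ and every initial state. The constants depend only on the model, on $K,J_0,J_1,\theta$ and, in the second case, on $\tau$.*

*(i) If $t_{k+1}-t_k\le T$ for all $k$, then*
$$\mathbb E\sqrt{p_t}\le\Gamma\sqrt{p_0}\;e^{-\mu t}\quad\text{for all }t\ge0,\qquad\text{where }\mu=e^{-M(T+1)}.\tag{8}$$

*(ii) If $t_{k+1}-t_k\le T+\kappa\log(1+t_k)$ for all $k$, with $0\le\kappa<1/M$, then the target is GAS in mean and a.s. Almost surely, modes outside $J_0$ are selected only finitely often, and*
$$\limsup_{t\to\infty}\frac1t\log p_t\le-2\eta c_1^2.\tag{9}$$

The idea is to descend one level at a time. Whatever modes are active, a suitable measurement record pushes $V$ down to about the next eigenvalue of $K$ and holds it there until a decision is taken (Lemma 1). The switching law is needed only to get past that eigenvalue (Lemma 2).

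Several ingredients come from earlier work. The alternation of global attempts with local capture is due to [5]. Steering by atypical records and square-root Lyapunov functions are used in [7], and the latter also in [8]. The derivation of (9) follows [9]. The change of variables in Lemma 1 is the classical pathwise form of a filter [13].

**Lemma 1.** *For all $\delta,\varepsilon>0$ there are $h\in(0,1]$ and $\pi\in(0,1)$ with the following property. For every switching law, finite stopping time $s$, level $a<r$ and integer $n\ge1$,*
$$\mathbb P\big(V(\rho_t)\le\lambda_a+\varepsilon\ \text{ for all }t\in[s+h,s+nh]\ \big|\ \mathcal F_s\big)\ge\pi^n\quad\text{on }\{q_a(\rho_s)\ge\delta\}.$$

*Proof.* Let $g$ be the smallest of the gaps $\lambda_{i+1}-\lambda_i$ and $c_{i+1}-c_i$. We may assume $\varepsilon\le g$ and $\delta\le g/(2\lambda_r)$. Then (6), applied with $a+1$ in place of $a$, gives
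$$V(\rho)\le\lambda_a+\varepsilon/2\ \Longrightarrow\ q_a(\rho)\ge\delta.\tag{10}$$

*Pathwise form.* Let $\mathcal C(X)=\sqrt\eta\,(CX+XC)$. Its norm, induced by the trace norm, is at most $\beta=2\sqrt\eta\,c_r$. For $t\ge s$ put $y_t=Y_t-Y_s$, and let $Z_t>0$ solve
$$dZ_t=2\sqrt\eta\operatorname{tr}(C\rho_t)Z_t\,dY_t,\qquad Z_s=1.$$
By Itô's formula, $\sigma_t=Z_t\rho_t$ satisfies
$$d\sigma_t=\mathcal L_{j(t)}\sigma_t\,dt+\mathcal C\sigma_t\,dY_t.\tag{11}$$
A second application shows that $X_t=e^{-y_t\mathcal C}\sigma_t\ge0$ solves the ordinary differential equation
$$\dot X_t=e^{-y_t\mathcal C}\big(\mathcal L_{j(t)}-\tfrac12\mathcal C^2\big)e^{y_t\mathcal C}X_t,\qquad X_s=\rho_s.\tag{12}$$
Moreover $V(\rho_t)=F(y_t,X_t)$, where
$$F(y,X)=\frac{\sum_i\lambda_i\,e^{2\sqrt\eta\,c_iy}\operatorname{tr}(P_iX)}{\sum_ie^{2\sqrt\eta\,c_iy}\operatorname{tr}(P_iX)}.$$
The function $F$ is nondecreasing in $y$. Indeed, $\partial_yF$ is $2\sqrt\eta$ times a covariance of the increasing sequences $(\lambda_i)$ and $(c_i)$.

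*Choice of constants.* If $q_a(\rho)\ge\delta$ and $u>0$, then
$$F(-u,\rho)\le\lambda_a+\lambda_r\delta^{-1}e^{-2\sqrt\eta\,gu}.$$
Fix $u$ so that the last term is at most $\varepsilon/4$. By uniform continuity, there is $\zeta\in(0,1/2)$ such that $|F(y,X)-F(y',\rho)|\le\varepsilon/4$ whenever
$$y,y'\in[-u-1,1],\quad|y-y'|\le\zeta,\quad\rho\in\mathfrak D(\mathcal H),\quad X\ge0,\quad\|X-\rho\|_1\le\zeta.$$
With $\Lambda=\max_j\|\mathcal L_j-\frac12\mathcal C^2\|$, choose $h\in(0,1]$ such that
$$\beta h\le\zeta/2,\qquad\exp\big(h\Lambda e^{2\beta(u+1)}\big)-1\le\zeta.$$

*One step.* The event
$$B_s=\{|W_{s+v}-W_s+uv/h|\le\zeta/2\ \text{ for all }v\in[0,h]\}$$
is independent of $\mathcal F_s$. Its probability $\pi$ does not depend on $s$, and is positive because Wiener measure has full support.

The drift of $Y$ lies in $[0,\beta]$, so on $B_s$ we have $|y_{s+v}+uv/h|\le\zeta$ for $v\in[0,h]$. Grönwall's inequality in (12) then gives $\|X_{s+v}-\rho_s\|_1\le\zeta$, whichever modes are used. Therefore $V(\rho_{s+v})\le F(-uv/h,\rho_s)+\varepsilon/4$. On $B_s\cap\{q_a(\rho_s)\ge\delta\}$ we obtain
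$$\max_{0\le v\le h}V(\rho_{s+v})\le V(\rho_s)+\varepsilon/4,\qquad V(\rho_{s+h})\le\lambda_a+\varepsilon/2.\tag{13}$$

*Iteration.* By (10), the second bound in (13) restores the condition $q_a\ge\delta$ at time $s+h$. Thus (13) can be applied successively on $B_s\cap B_{s+h}\cap\dots\cap B_{s+(n-1)h}$. On this event, $V(\rho_t)\le\lambda_a+3\varepsilon/4$ throughout $[s+h,s+nh]$. Its conditional probability is $\pi^n$. ∎

**Lemma 2.** *Under the hypotheses of Theorem 2, there are $\varepsilon_1,\delta>0$ such that, for every decision time $s$ and every $a\ge1$,*
$$\mathbb P\Big(\max_{s\le t\le s+1}q_{a-1}(\rho_t)\ge\delta\ \Big|\ \mathcal F_s\Big)\ge\delta\quad\text{on }\{V(\rho_s)\le\lambda_a+\varepsilon_1\}.$$

*Proof.* The compact sets
$$\mathcal N_a(\varepsilon)=\{\rho:V(\rho)\le\lambda_a+\varepsilon,\ q_{a-1}(\rho)\le\varepsilon\}$$
decrease to $\mathfrak D_a$ as $\varepsilon\downarrow0$. It suffices to find $\varepsilon_1,\delta_1>0$ such that
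$$\mathbb E\Big[\max_{s\le t\le s+1}q_{a-1}(\rho_t)\ \Big|\ \mathcal F_s\Big]\ge2\delta_1\quad\text{on }\{\rho_s\in\mathcal N_a(\varepsilon_1)\}.\tag{14}$$
Indeed, the maximum is at most $1$, so (14) implies that it reaches $\delta_1$ with conditional probability at least $\delta_1$. In the remaining case, $q_{a-1}(\rho_s)>\varepsilon_1$ already. Hence $\delta=\min(\delta_1,\varepsilon_1)$ works.

*Under Assumption 3.* Let $\Lambda_1=\max_j\|\mathcal L_j^\dagger(K)\|$. By compactness, and since $\theta<\lambda_1$, there are $d,\omega>0$ with $4\omega\Lambda_1\le d$ such that every state within trace-norm distance $2\omega$ of $\bigcup_{a\ge1}\mathfrak D_a$ satisfies
$$V(\rho)\ge\theta,\qquad\min_{j\in J_1}V(\mathcal L_j\rho)\le-d.$$
For $h_1\in(0,1]$, let $G$ be the event that $\|\rho_t-\rho_s\|_1\le\omega$ on $[s,s+h_1]$. The coefficients of (1) are bounded. Doob's inequality therefore gives $\mathbb P(G^c|\mathcal F_s)=O(h_1)$, uniformly in $s$ and in the switching law. Fix $h_1$ so that $(\Lambda_1+d/2)\,\mathbb P(G^c|\mathcal F_s)\le d/4$. Then take $\varepsilon_1\le dh_1/8$ so small that each $\mathcal N_a(\varepsilon_1)$ lies within distance $\omega$ of $\mathfrak D_a$.

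Suppose $\rho_s\in\mathcal N_a(\varepsilon_1)$. For $t\in[s,s+h_1]$, the most recent decision time $t_k$ lies in $[s,t]$. On $G$, the state $\rho_{t_k}$ is within $2\omega$ of both $\mathfrak D_a$ and $\rho_t$, so
$$V(\mathcal L_{j(t)}\rho_t)\le V(\mathcal L_{j(t)}\rho_{t_k})+2\omega\Lambda_1\le-d/2.$$
On $G^c$ the left side is at most $\Lambda_1$. Consequently,
$$\mathbb E[V(\rho_{s+h_1})|\mathcal F_s]=V(\rho_s)+\mathbb E\Big[\int_s^{s+h_1}V(\mathcal L_{j(t)}\rho_t)\,dt\ \Big|\ \mathcal F_s\Big]\le\lambda_a-\frac{dh_1}{8}.$$
By (6), this gives (14) with $2\delta_1=dh_1/(8\lambda_r)$.

*Under Assumption 4.* Put $h_1=\min(\tau,1)$ and
$$f(\rho,j)=\frac1{h_1}\int_0^{h_1}q_{a-1}(e^{t\mathcal L_j}\rho)\,dt.$$
Consider the pairs $(\rho,j)$ such that $\rho\in\mathcal N_a(\varepsilon)$ and $j$ minimizes $V(\mathcal L_j\rho)$ over $J_1$. They form compact sets, which decrease as $\varepsilon\downarrow0$ to the corresponding set over $\mathfrak D_a$. On that limit set $f>0$, by Assumption 4 and analyticity in $t$.

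Hence, for suitable $\varepsilon_1,\delta_1>0$, all pairs over $\mathcal N_a(\varepsilon_1)$ satisfy $f\ge2\delta_1$ and $V\ge\theta$. The mode chosen at $s$ is kept on $[s,s+h_1)$. The left side of (14) is therefore at least $f(\rho_s,j(s))\ge2\delta_1$. There are finitely many levels, so the constants can be taken independent of $a$. ∎

Put $b=\min\{1/2,\ \theta/(2\lambda_r)\}$, and call a decision time $s$ *good* if $p_s\le b/16$.

**Lemma 3.** *Under the hypotheses of Theorem 2, there is $M_0>0$ with the following property. Let $T>0$ and $\Delta_T=(r+1)(T+2)$. Let $s$ be a finite stopping time such that $t_{k+1}-t_k\le T$ whenever $t_k\le s+\Delta_T$. Then*
$$\mathbb P\big([s,s+\Delta_T]\text{ contains a good decision time}\ \big|\ \mathcal F_s\big)\ge e^{-M_0(T+1)}.$$

*Proof.* Take $\varepsilon_1,\delta$ from Lemma 2 and put $\varepsilon=\min(\varepsilon_1,\lambda_1b/16)$. Take $h,\pi$ from Lemma 1 for these $\delta,\varepsilon$, and put $n=\lceil T/h\rceil+1$.

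Let $s_r$ be the first decision time at or after $s$. For $a=r,\dots,1$, define
$$u_a=\inf\{t\ge s_a:q_{a-1}(\rho_t)\ge\delta\}\wedge(s_a+1),$$
and let $s_{a-1}$ be the first decision time at or after $u_a+h$. Inductively, $s_{a-1}\in[u_a+h,u_a+nh]$ and $s_{a-1}\le s_a+T+2$. Hence $s_0\le s+\Delta_T$.

Let $E_a=\{V(\rho_{s_a})\le\lambda_a+\varepsilon\}$. The event $E_r$ is certain. Lemma 2 at time $s_a$, followed by Lemma 1 at time $u_a$ for level $a-1$, gives
$$\mathbb P(E_{a-1}|\mathcal F_{s_a})\ge\delta\pi^n\quad\text{on }E_a.$$
Thus $\mathbb P(E_0|\mathcal F_s)\ge(\delta\pi^n)^r$. This has the required form because $n\le2(T+1)/h$. Finally, $s_0$ is good on $E_0$, since $V\ge\lambda_1p$. ∎

*Proof of Theorem 2.* Put $\gamma=\eta c_1^2/8$. Choose $M\ge M_0$ so large that
$$e^{-M(T+1)}\le\min\Big\{\gamma,\ \frac{e^{-M_0(T+1)}}{4\Delta_T}\Big\}\qquad\text{for all }T>0.\tag{15}$$
We prove (ii) first. Its hypothesis includes that of (i).

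*Step 1: good times recur.* Dwell intervals that start no later than $2^{n+1}$ have length at most $T_n=T+\kappa\log(1+2^{n+1})$. The window $[2^n,2^{n+1}]$ contains $\lfloor2^n/\Delta_{T_n}\rfloor$ consecutive blocks of length $\Delta_{T_n}$. By Lemma 3, the probability that it contains no good decision time is at most
$$\exp\big(-\lfloor2^n/\Delta_{T_n}\rfloor\,e^{-M_0(T_n+1)}\big).$$
This tends to zero, because $M_0\kappa<1$ and $\Delta_{T_n}=O(n)$. So there are a.s. arbitrarily large good decision times.

Set $U_0=0$. For $n\ge1$, let $S_n$ be the first good decision time at or after $U_{n-1}$, and let
$$U_n=\inf\{t\ge S_n:p_t\ge b\}.$$
We have shown that $S_n<\infty$ a.s. on $\{U_{n-1}<\infty\}$.

*Step 2: local contraction.* Since $P_RC=C$, equation (1) gives
$$dp_t=\operatorname{tr}\big(\mathcal L_{j(t)}^\dagger(P_R)\rho_t\big)dt+\xi_tp_t\,dW_t,\qquad\xi_t=2\sqrt\eta\,(1-p_t)\frac{\operatorname{tr}(C\rho_t)}{p_t}.$$
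We set $\xi_t=2\sqrt\eta\,c_1$ when $p_t=0$. In all cases,
$$2\sqrt\eta\,c_1(1-p_t)\le\xi_t\le2\sqrt\eta\,c_r.$$
Let $\mathcal E_t=\exp\big(\int_0^t\xi\,dW-\frac12\int_0^t\xi^2dv\big)$. By Itô's formula,
$$d(p_t/\mathcal E_t)=\mathcal E_t^{-1}\operatorname{tr}\big(\mathcal L_{j(t)}^\dagger(P_R)\rho_t\big)dt.$$
On $[S_n,U_n)$ we have $V\le\lambda_rb<\theta$. Since $S_n$ is a decision time, only modes in $J_0$ are active on this interval. By (4),
$$p_t\le p_{S_n}\,\mathcal E_t/\mathcal E_{S_n},\qquad S_n\le t\le U_n.\tag{16}$$
The square root of $\mathcal E_t/\mathcal E_{S_n}$ is the exponential martingale of $\frac12\int_{S_n}^t\xi\,dW$, multiplied by $\exp(-\frac18\int_{S_n}^t\xi^2dv)$. Up to time $U_n$ we have $p_t\le1/2$, so $\xi_t^2/8\ge\gamma$. Optional stopping yields
$$\mathbb E\big[e^{\gamma(t\wedge U_n-S_n)}\sqrt{p_{t\wedge U_n}}\ \big|\ \mathcal F_{S_n}\big]\le\sqrt{p_{S_n}}\quad\text{on }\{S_n\le t\}.\tag{17}$$
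Letting $t\to\infty$ and using Fatou's lemma, we obtain
$$\mathbb E\big[e^{\gamma(U_n-S_n)}\mathbf 1_{\{U_n<\infty\}}\ \big|\ \mathcal F_{S_n}\big]\le\sqrt{p_{S_n}/b}\le\tfrac14.\tag{18}$$

*Step 3: proof of (ii).* By (18), $\mathbb P(U_n<\infty)\le4^{-n}$. Together with Step 1, this shows that a.s. there is an $n$ with $S_n<\infty=U_n$. From that time $S_n$ on, only modes in $J_0$ are used and (16) holds.

As $\xi$ is bounded, $t^{-1}\int_0^t\xi\,dW\to0$ a.s. Since $\xi_t^2\ge\eta c_1^2$ after $S_n$, inequality (16) gives $p_t\to0$. It follows that $\liminf_t\xi_t^2\ge4\eta c_1^2$, and (16) now gives (9). Bounded convergence and (3) give GAS in mean.

*Step 4: proof of (i).* Write $\pi_T=e^{-M_0(T+1)}$. By Lemma 3, conditionally on $\mathcal F_{U_n}$, the variable $(S_{n+1}-U_n)/\Delta_T$ is stochastically dominated by a geometric variable with parameter $\pi_T$. By (15), $\mu\Delta_T\le\pi_T/4$. Hence, for $n\ge0$,
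$$\mathbb E\big[e^{\mu(S_{n+1}-U_n)}\big|\mathcal F_{U_n}\big]\le\frac{\pi_T}{e^{-\mu\Delta_T}-1+\pi_T}\le2.\tag{19}$$
Let $x_n=\mathbb E[e^{\mu S_n}\sqrt{p_{S_n}}\,;\,S_n<\infty]$. Since $\mu\le\gamma$, (18) and (19) give, for $n\ge1$,
$$\mathbb E[e^{\mu S_{n+1}};\,U_n<\infty]\le\frac{2x_n}{\sqrt b},\qquad x_{n+1}\le\frac{\sqrt b}4\cdot\frac{2x_n}{\sqrt b}=\frac{x_n}2.\tag{20}$$

By Step 3, the intervals $[0,S_1)$, $[S_n,U_n)$ and $[U_n,S_{n+1})$ cover $[0,\infty)$ a.s. On intervals of the second kind we use (17). On the others we use $p_t\le1$, together with (20) for the third kind. This gives
$$e^{\mu t}\,\mathbb E\sqrt{p_t}\le\mathbb E[e^{\mu S_1};S_1>0]+\Big(1+\frac2{\sqrt b}\Big)\sum_{n\ge1}x_n,\qquad\sum_{n\ge1}x_n\le2x_1.$$
If $p_0\le b/16$, then $S_1=0$ and $x_1=\sqrt{p_0}$. Otherwise, (19) gives $\mathbb Ee^{\mu S_1}\le2\le8\sqrt{p_0/b}$ and $x_1\le\sqrt b/2\le2\sqrt{p_0}$. In both cases (8) holds with $\Gamma=4+16/\sqrt b$. ∎

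*Remark.* The bound (9) and the constant $\Gamma$ do not depend on the dwell times. The constant $M$ comes from compactness arguments. For short dwell times, the explicit mean rate of [3] may be much better than ours.

**Corollary 1.** *Assume (2) and $\eta>0$.*

*(a) Under Assumption 1, the law (7) of [1] satisfies both conclusions of Theorem 2. The same holds under Assumption 2 if all modes are invariant.*

*(b) Under Assumption 2, fix a deterministic non-chattering sequence with bounded dwell times. A switching law on this sequence satisfying a bound of the form (8) for all initial states exists if and only if some mode is invariant. If $\dim\mathcal H_S=1$, this is also equivalent to the existence of a law making the target GAS in mean.*

*Proof.* Part (a), and sufficiency in (b), follow from Proposition 1 and Theorem 2. A bound of the form (8) makes $\mathcal I_S$ invariant in closed loop, so necessity follows from Proposition 2. ∎

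For instance, the three-level example of [1, Sec. III-A] satisfies Assumption 2 but not Assumption 1, and [1] provides only practical stability for it. Its first mode is invariant. It is therefore exponentially stabilized by Definition 1, with $J_0=\{1\}$ and $J_1=\{1,2\}$, at every sampling period.

### D. Limits on the dwell time

Let $\mathcal H=\operatorname{span}\{|0\rangle,|1\rangle,|2\rangle,|3\rangle\}$, with target $|0\rangle$ and $C=K=\operatorname{diag}(0,1,2,2)$. Take three modes with $H_j=0$ and noise operators
$$L_1=|1\rangle\langle2|+|3\rangle\langle1|,\qquad L_2=|1\rangle\langle3|+|2\rangle\langle1|,\qquad L_3=|0\rangle\langle1|.$$
Under $e^{t\mathcal L_j}$, the populations $w_i=\langle i|\rho|i\rangle$ follow classical Markov chains with unit rates. The transitions are $2\to1\to3$ in mode 1, $3\to1\to2$ in mode 2, and $1\to0$ in mode 3. In particular,
$$V(\mathcal L_1\rho)=w_1-w_2,\qquad V(\mathcal L_2\rho)=w_1-w_3,\qquad V(\mathcal L_3\rho)=-w_1.\tag{21}$$
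All modes are invariant, and the weights $(\frac15,\frac15,\frac35)$ give $\sum_j\alpha_jV(\mathcal L_j\rho)=-p(\rho)/5$. So Assumption 1 holds.

**Theorem 3.** *In this example, let $\rho_0=|2\rangle\langle2|$.*

*(i) If $t_k=kT$ with $T\ge3$, every switching law with $\mathbb E\sqrt{p_t}=O(e^{-\mu t})$ has $\mu\le4e^{-T}$.*

*(ii) If $t_{k+1}-t_k=3+\kappa\log(1+t_k)$ with $\kappa>1$, no switching law gives convergence to the target, in mean or a.s.*

*(iii) If instead $\eta=0$ or $C=0$, and $t_k=kT$ with $T\ge3$, the law (7) gives $p_t=1$ for all $t$.*

*Proof.* Consider any law on a deterministic sequence with dwell times $\tau_k\ge3$. Put $z_k=\tau_ke^{-\tau_k}<1/4$ and $x_k=\mathbb Ep_{t_k}$.

In every mode, the chain started at $1$, $2$ or $3$ is at $1$ after time $\tau_k$ with probability at most $z_k$. Hence $\mathbb Ew_1(t_{k+1})\le z_kx_k$. During a dwell interval, only population that is in state $1$ at its start can reach $0$. Therefore
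$$x_0=x_1=1,\qquad x_{k+2}\ge x_{k+1}-z_kx_k.$$
If $x_{k+1}\ge x_k/2$, then $x_{k+2}\ge(1-2z_k)x_{k+1}\ge x_{k+1}/2$. By induction,
$$x_{k+1}\ge\prod_{i<k}(1-2z_i)\ge\exp\Big(-4\sum_{i<k}z_i\Big).$$
For $\tau_k=T$, this proves (i), since $\sqrt p\ge p$. In (ii) we have $t_k\ge3k$, so $\tau_k\ge3+\kappa\log(1+3k)$ and $\sum_kz_k<\infty$. Thus $\inf_kx_k>0$, which excludes both kinds of convergence.

In (iii) the state is deterministic. If $w_0=0$ and $w_2>2/3$, then (21) shows that mode 1 is the unique minimizer. After time $T$, we still have $w_0=0$, and $w_1+w_2\le(1+T)e^{-T}<1/3$. So $w_3>2/3$. By symmetry, modes 1 and 2 alternate forever, and the target is never populated. ∎

Parts (i) and (ii) show that the exponential dependence on $T$ and the logarithmic growth in Theorem 2 cannot be improved in order, whatever law is used. We do not determine the best constants for a given system.

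Part (iii) separates closed-loop from open-loop steepest descent. For $T\ge3$, the state-based law never approaches the target, whereas (7) converges exponentially for every $\eta>0$.

### E. Robustness to a wrongly initialized filter

Suppose now that the law is evaluated on an estimate $\rho_{t,e}$, driven by the true output but started at $\rho_{0,e}$. The domination argument of [2], [14] carries Theorem 2 over to the true state.

**Proposition 3.** *In the setting of Theorem 2, let the decision times be deterministic, and let ties be broken by a Borel function of the estimate. Suppose that $\operatorname{supp}\rho_0\subseteq\operatorname{supp}\rho_{0,e}$, and choose $\chi$ with $\rho_0\le\chi\rho_{0,e}$. Then both conclusions of Theorem 2 hold for the true state, with $\chi\sqrt{p(\rho_{0,e})}$ in place of $\sqrt{p_0}$ in (8).*

*Proof.* We use the standard linear representation of the filter [12]. On the space of output paths, let $\mathbb Q$ be Wiener measure. The mode is a fixed nonanticipating functional of $Y$, so (11) defines a random flow $\Phi_t$ of positive linear maps.

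Put $Z_t=\operatorname{tr}\Phi_t\rho_0$ and $Z_t^e=\operatorname{tr}\Phi_t\rho_{0,e}$. Then $\rho_t=\Phi_t\rho_0/Z_t$ and $\rho_{t,e}=\Phi_t\rho_{0,e}/Z_t^e$. Up to time $t$, the true output law $\mathbb P$ has density $Z_t$ with respect to $\mathbb Q$. Let $\mathbb P_e$ be the law with densities $Z_t^e$. Under $\mathbb P_e$, the estimate is a correctly initialized filter, so Theorem 2 applies to it.

Positivity gives $\Phi_t\rho_0\le\chi\Phi_t\rho_{0,e}$. Hence
$$\mathbb E\sqrt{p_t}=\mathbb E_{\mathbb Q}\sqrt{Z_t\operatorname{tr}(P_R\Phi_t\rho_0)}\le\chi\,\mathbb E_e\sqrt{p(\rho_{t,e})},$$
which proves the bound in mean.

Also $\mathbb P\le\chi\mathbb P_e$, so the a.s. statements about the estimate and the selected modes hold under $\mathbb P$. The ratio $Z_t/Z_t^e$ is a bounded $\mathbb P_e$-martingale. It converges to $d\mathbb P/d\mathbb P_e$, which is positive $\mathbb P$-a.s. Since $p_t\le\chi(Z_t^e/Z_t)\,p(\rho_{t,e})$, the bound (9) holds for the true state, and convergence in mean follows. ∎

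In particular, $\rho_{0,e}=I/\dim\mathcal H$ works for every true initial state, with $\chi=\dim\mathcal H$.

## IV. APPLICATION TO GRAPH STATES WITH IMPERFECT PUMPS

Consider the case study of [1] on $n\ge2$ qubits. Let $U_G$ be the product of the controlled-$Z$ gates along the edges of a graph. The target is $\rho_G=U_G|+\rangle\langle+|^{\otimes n}U_G^\dagger$. Define
$$A_j=U_G\big(|+\rangle\langle-|_j\otimes I\big)U_G^\dagger,\qquad N_j=A_j^\dagger A_j,\qquad K=\sum_{j=1}^nN_j,\qquad C=2K.$$
The operator $C$ is the graph Hamiltonian measured in [1], shifted by a multiple of the identity; the shift does not change (1). Condition (2) holds with $\lambda_a=a$ and $c_a=2a$.

In [1], each pump is the ideal dissipator $\mathcal D_{A_j}$. We allow each pump to heat at a rate $\nu\ge0$ and to carry an arbitrary parasitic Hamiltonian, both known to the filter. We also allow the pumps to be switched off:
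$$\mathcal L_j=-i[H_j,\cdot\,]+\mathcal D_{A_j}+\nu\mathcal D_{A_j^\dagger}+\mathcal D_C\quad(1\le j\le n),\qquad\mathcal L_{n+1}=\mathcal D_C.$$
Take $J_0=\{n+1\}$, $J_1=\{1,\dots,n\}$ and any $\theta\in(0,1)$.

For states that commute with $K$,
$$V(\mathcal L_j\rho)=\nu-(1+\nu)\operatorname{tr}(N_j\rho)\quad(1\le j\le n),\qquad V(\mathcal L_{n+1}\rho)=0.$$
If $\nu>0$, no pump is invariant. Assumption 2 then fails for this $K$, at all such states that are close to $\rho_G$ and different from it.

On $\mathfrak D_a$ we have $\sum_j\operatorname{tr}(N_j\rho)=a$. A minimizing pump therefore has $\operatorname{tr}(N_j\rho)\ge a/n$, with equality at the maximally mixed state of the level. It follows that Assumption 3 holds exactly when $\nu<1/(n-1)$. Assumption 4 holds for every $\nu$, because a minimizing pump satisfies
$$\frac d{dt}\,q_{a-1}(e^{t\mathcal L_j}\rho)\Big|_{t=0}=\operatorname{tr}(N_j\rho)\ge\frac an>0.$$

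Theorem 2 thus applies for every heating rate, all Hamiltonians $H_j$, every $\eta>0$, and every non-chattering sequence with bounded dwell times. The infidelity with respect to the graph state decays exponentially in mean, and
$$\limsup_{t\to\infty}\frac1t\log\big(1-\operatorname{tr}(\rho_G\rho_t)\big)\le-8\eta\qquad\text{a.s.}$$

## REFERENCES

[1] T. Grigoletto and F. Ticozzi, "Stabilization via feedback switching for quantum stochastic dynamics," *IEEE Control Systems Letters*, vol. 6, 2022; arXiv:2012.08712.

[2] P. Scaramuzza and F. Ticozzi, "Switching quantum dynamics for fast stabilization," *Phys. Rev. A*, vol. 91, 062314, 2015.

[3] W. Liang, T. Grigoletto, and F. Ticozzi, "Dissipative feedback switching for quantum stabilization," *Automatica*, vol. 165, 111659, 2024; arXiv:2209.11709.

[4] W. Liang and G. Guo, "Stabilization of jump-diffusion stochastic differential equations by hysteresis switching," arXiv:2507.15191, 2025.

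[5] M. Mirrahimi and R. van Handel, "Stabilizing feedback controls for quantum systems," *SIAM J. Control Optim.*, vol. 46, pp. 445–467, 2007.

[6] L. Franceschetti and F. Ticozzi, "Quantum feedback cooling without state filtering," arXiv:2603.06370, 2026.

[7] W. Liang, N. H. Amini, and P. Mason, "On exponential stabilization of $N$-level quantum angular momentum systems," *SIAM J. Control Optim.*, vol. 57, pp. 3939–3960, 2019.

[8] G. Cardona, A. Sarlette, and P. Rouchon, "Exponential stabilization of quantum systems under continuous non-demolition measurements," *Automatica*, vol. 112, 108719, 2020.

[9] T. Benoist, C. Pellegrini, and F. Ticozzi, "Exponential stability of subspaces for quantum stochastic master equations," *Ann. Henri Poincaré*, vol. 18, pp. 2045–2074, 2017.

[10] Y. Wang and R. Liu, "From static Lindblad stabilizability to robust physical control sequences," arXiv:2610.02362, 2026.

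[11] W. Liang, J. Zhang, G. Guo, and D. Dong, "Measurement-based feedback of open quantum systems: A control-theoretic review and tutorial," arXiv:2609.06111, 2026.

[12] A. Barchielli and M. Gregoratti, *Quantum Trajectories and Measurements in Continuous Time: The Diffusive Case*. Springer, 2009.

[13] J. M. C. Clark, "The design of robust approximations to the stochastic differential equations of nonlinear filtering," in *Communication Systems and Random Process Theory*, J. K. Skwirzynski, Ed. Sijthoff & Noordhoff, 1978.

[14] H. Amini, R. A. Somaraju, I. Dotsenko, C. Sayrin, M. Mirrahimi, and P. Rouchon, "Feedback stabilization of discrete-time quantum systems subject to non-demolition measurements with imperfections and delays," *Automatica*, vol. 49, 2013; arXiv:1201.1387.
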